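# Meet-in-the-Middle Method for the Minimum Maximal Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The outer approximation method of Yamamoto and Zenke computes the least value of a maximal flow in finitely many iterations, but it has no bound on its running time and need not produce an optimal flow. We give deterministic algorithms that produce an optimal flow within explicit bounds, for any network with nonnegative rational capacities. With $m$ inner nodes, $n$ arcs and flow polytope $X$, the first takes $O^*(\min\{2^m,3^{n/3},3^{\dim X}\})$ time and polynomial space. The second takes $O^*(2^{m/2}m^{O(w)})$ time and $O^*(2^{m/4})$ space, where $w$ is the least number of inner nodes whose removal leaves four mutually nonadjacent groups of at most $\lceil m/4\rceil$ inner nodes. The exponent of its running time is $m/2+o(m)$ on planar networks and on networks excluding a fixed minor. Subset Sum with $m-1$ items is a special case with $w\le1$.

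**Keywords:** Network flow, minimum maximal flow, exact algorithm, submodular function, inclusion–exclusion, meet in the middle.

## 1. Introduction

Let $(V,s,t,E,\boldsymbol c)$ be a directed network with source $s$, sink $t$, a set $I=V\setminus\{s,t\}$ of $m$ *inner nodes*, and $n$ arcs with capacity vector $\boldsymbol c$. Writing $A$ for the node-arc incidence matrix restricted to the rows of $I$, the feasible flows form the polytope

$$X=\{\,\boldsymbol x\in\mathbb R^n\mid A\boldsymbol x=\boldsymbol 0,\ \boldsymbol 0\le \boldsymbol x\le \boldsymbol c\,\}.$$

The *value* $\boldsymbol{dx}$ of a flow is its net outflow from $s$.

**Definition 1.1 (minimum maximal flow problem)** *A flow $\boldsymbol x\in X$ is maximal if it is the only $\boldsymbol y\in X$ with $\boldsymbol y\ge\boldsymbol x$. With $X_M$ the set of such flows, the problem is*

$$(mmF)\qquad\left|\begin{array}{ll}\min&\boldsymbol{dx}\\ \text{s.t.}&\boldsymbol x\in X_M.\end{array}\right.$$

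Its optimal value is the worst throughput at which one can get stuck when flow, once sent, cannot be withdrawn. Our aim is to solve this $\mathcal{NP}$-hard problem exactly, with a worst-case guarantee.

The problem goes back to Shi-Yamamoto [22]. It has been treated as optimization over an efficient set by Shigeno-Takahashi-Yamamoto [23] and Gotoh-Thoai-Yamamoto [7], by D.C. programming in Muu-Shi [14] and Muu-Thuy [15], and by mixed integer programming in Lu-Mizuno-Shi [13]. Our starting point is Theorem 4.10 of Yamamoto-Zenke [24]. For a network with positive integer capacities, a nonzero feasible flow and no $t$-$s$-path, it says that their outer approximation method stops after finitely many iterations with the optimal value. They leave two tasks for further work: recovering an optimal flow, and taking advantage of the dimension of $X$. We know of no running time bound in this literature better than the one obtained by trying all $2^n$ sets of saturated arcs.

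We prove the following. Here $O^*$ suppresses a factor polynomial in the length of the input.

- On every network an optimal flow can be found in $O^*(\min\{2^m,3^{n/3},3^{\dim X}\})$ time and polynomial space (Theorem 2.2).
- An optimal flow can also be found in $O^*(2^{m/2}m^{O(w)})$ time and $O^*(2^{m/4})$ space, where $w$ is defined below (Theorem 4.2). This is the main result. It halves the exponent $m$ whenever $w=o(m/\log m)$, in particular on planar networks, however large the capacities are. It gives no gain when $w$ is of order $m$.
- Subset Sum with $N$ items reduces to an acyclic instance with $m=N+1$ and $w\le 1$ (Theorem 4.4).

**Definition 1.2 (splitting)** *A splitting is a partition of $I$ into possibly empty sets $Z,I_1,\dots,I_4$ such that $|I_j|\le\lceil m/4\rceil$ for each $j$ and no arc joins two different sets $I_j$. The least possible $|Z|$ is denoted by $w$.*

The exponents $1/2$ and $1/4$ are those obtained for Subset Sum by Horowitz-Sahni [9] and Schroeppel-Shamir [21], whose methods we use. Only recently have preprints lowered the time exponent for Subset Sum: see Li-Ye [11], the randomized exponent $0.49$ of OpenAI [19], and the deterministic exponent $1/2-1/450000$ of Kim [10]. By Theorem 4.4, an exponent below $0.49$ for $(mmF)$ with $w\le1$ would improve on all of them. The same theorem shows that extending the recent subexponential algorithms for 3-SAT [3, 18] to $(mmF)$ with arbitrary capacities would give a subexponential algorithm for Subset Sum. Our proofs use none of these preprints.

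The difficulty in meeting in the middle is that the parts of the network are coupled by exponentially many inequalities in $w$. Treating each as a separate coordinate of a range search gives an overhead doubly exponential in $w$. We use submodularity to replace the system by a signed sum of systems with at most $w+3$ inequalities each. The identity that does this is of a known type. It is close to the decomposition of polymatroids along chains in Derksen-Fink [4, Section 4] and to the inclusion–exclusion by Euler characteristics of Naiman-Wynn [16]. Its use for meeting in the middle appears to be new.

**Assumption 1.3** *The capacities are nonnegative rational numbers written in binary, there are no loops, and $m\ge2$.*

The last two conditions are only for convenience. We allow parallel arcs, cycles and $t$-$s$-paths.

Section 2 turns $(mmF)$ into a minimization over cuts. Section 3 develops the counting method for submodular inequalities, and Section 4 applies it to $(mmF)$. Section 5 lists what remains open.

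For $U\subseteq V$, we write $\delta^+(U)$ and $\delta^-(U)$ for the sets of arcs leaving and entering $U$. For a set $B$ of arcs, $\boldsymbol x(B)=\sum_{h\in B}x_h$. The row vector of ones is $\boldsymbol e$, and $[\,\cdot\,]$ is $1$ or $0$ according as the enclosed statement is true or false. A set function $f$ is *submodular* if $f(Y)+f(Y')\ge f(Y\cap Y')+f(Y\cup Y')$ for all $Y,Y'$.

## 2. Reformulation of $(mmF)$ by Saturated Cuts

A *cut* is a set $S\subseteq V$ with $s\in S$ and $t\notin S$. Put

$$X(S)=\{\,\boldsymbol x\in X\mid x_h=c_h\text{ for all }h\in\delta^+(S)\,\},\qquad \varphi(S)=\min\{\,\boldsymbol{dx}\mid\boldsymbol x\in X(S)\,\},$$

with $\varphi(S)=+\infty$ if $X(S)$ is empty. Flows that saturate a cut are the blocking flows familiar from Dinic's algorithm [5], and the first lemma is an elementary observation about them.

**Lemma 2.1** *The optimal value of $(mmF)$ is $\min_S\varphi(S)$. From a minimizing cut, an optimal solution can be computed in polynomial time.*

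**Proof:** A maximal flow $\boldsymbol x$ admits no $s$-$t$-path of unsaturated arcs. Hence the nodes reachable from $s$ along unsaturated arcs form a cut $S$ with $\boldsymbol x\in X(S)$, and $\varphi(S)\le\boldsymbol{dx}$.

Conversely, let $\boldsymbol x$ attain a finite value $\varphi(S)$, and let $\boldsymbol y$ maximize $\boldsymbol{ey}$ subject to $\boldsymbol y\in X$ and $\boldsymbol y\ge\boldsymbol x$. Then $\boldsymbol y\in X_M$. The vector $\boldsymbol\xi=\boldsymbol y-\boldsymbol x$ is nonnegative, satisfies $A\boldsymbol\xi=\boldsymbol0$ and vanishes on $\delta^+(S)$. So

$$\boldsymbol{d\xi}=\boldsymbol\xi(\delta^+(S))-\boldsymbol\xi(\delta^-(S))\le0,$$

and $\boldsymbol{dy}\le\varphi(S)$. Both $\boldsymbol x$ and $\boldsymbol y$ are obtained by linear programming. □

The bound $2^m$ in the next theorem is immediate from the lemma. The other two bounds come from discarding dominated cuts.

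**Theorem 2.2** *An optimal solution of $(mmF)$ can be found in $O^*(\min\{2^m,3^{n/3},3^{\dim X}\})$ time and polynomial space.*

**Proof:** The proof is given in the Appendix. □

We next describe $\varphi$ without reference to flows. Let $\Gamma=\boldsymbol{ec}$, and fix a cut $S$ and a number $k\ge-\Gamma$. Give each arc $h\in E$ the upper bound $u_h=c_h$ and the lower bound $\ell_h=c_h[h\in\delta^+(S)]$. Add a return arc $h_0=(t,s)$ with $\ell_{h_0}=-\Gamma$ and $u_{h_0}=k$. For an arc $h=(a,b)$ of this enlarged network and $U\subseteq V$, set

$$F_h(U)=u_h[a\notin U,\ b\in U]-\ell_h[a\in U,\ b\notin U].\tag{2.1}$$

Let $F_{S,k}$ be the sum of all the $F_h$, including $F_{h_0}$. Finally put

$$\gamma_S(U)=\boldsymbol c(\delta^+(S)\cap\delta^+(U))-\boldsymbol c(\delta^-(U)),$$

where only arcs of $E$ are counted.

**Lemma 2.3**

*(i) $\varphi(S)\le k$ if and only if $F_{S,k}(U)\ge0$ for all $U\subseteq V$.*

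*(ii) $\varphi(S)$ is finite if and only if $\gamma_S(U)\le0$ for every $U$ containing both or neither of $s$ and $t$. In that case $\varphi(S)$ is the maximum of $\gamma_S(U)$ over all cuts $U$.*

**Proof:** Every flow has value in $[-\Gamma,\Gamma]$. So $\varphi(S)\le k$ exactly when the enlarged network has a circulation between $\boldsymbol\ell$ and $\boldsymbol u$. Hoffman's theorem [8] states that, for real bounds $\boldsymbol\ell\le\boldsymbol u$, such a circulation exists if and only if $\boldsymbol\ell(\delta^+(U))\le\boldsymbol u(\delta^-(U))$ for all $U$. This is (i).

The number $F_{S,k}(U)$ equals $k-\gamma_S(U)$ if $U$ is a cut, $\Gamma-\gamma_S(U)$ if $V\setminus U$ is a cut, and $-\gamma_S(U)$ otherwise. Since $|\gamma_S(U)|\le\Gamma$, the second case never gives a negative number. Taking $k=\Gamma$ in (i) gives the finiteness criterion, and varying $k$ over $[-\Gamma,\Gamma]$ gives the formula. □

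**Lemma 2.4** *In polynomial time we can merge parallel arcs and replace the capacities by nonnegative integers of $m^{O(1)}$ bits, without changing the set of cuts that minimize $\varphi$.*

**Proof:** Merging parallel arcs and adding their capacities does not change any $\gamma_S(U)$, and leaves $n\le(m+2)^2$.

We now use the theorem of Frank-Tardos [6]. Given $\boldsymbol c\in\mathbb Q^n$ and a positive integer $M$, it computes in polynomial time an integer vector $\boldsymbol c'$ with $\|\boldsymbol c'\|_\infty\le2^{4n^3}M^{n(n+2)}$ such that $\boldsymbol{bc}$ and $\boldsymbol{bc}'$ have the same sign for all integer row vectors $\boldsymbol b$ with $\|\boldsymbol b\|_1\le M-1$.

Take $M=2n+1$. Each $\gamma_S(U)$ is a linear form in $\boldsymbol c$ with coefficients in $\{0,\pm1\}$. Hence the signs of all $c_h$, all $\gamma_S(U)$ and all differences $\gamma_S(U)-\gamma_{S'}(U')$ are preserved. By Lemma 2.3 (ii), so are the finiteness and the order of the values $\varphi(S)$. □

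## 3. Meet-in-the-Middle Method for Submodular Inequalities

Let $W$ be a set of $q$ elements, and let $K,L$ be positive integers. We are given four lists, each of at most $K$ submodular functions $2^W\to\mathbb Z$, with repetitions allowed. All function values are less than $2^L$ in absolute value and are supplied by an oracle. We consider the problem

$$(SUB)\qquad\left|\begin{array}{l}\text{count the choices of one entry }f_j\text{ from each list such that}\\ f_1(Y)+f_2(Y)+f_3(Y)+f_4(Y)\ge0\ \text{ for all }Y\subseteq W.\end{array}\right.$$

### 3.1. Inclusion–exclusion over chains

A *chain* is a possibly empty family of subsets of $W$ that is totally ordered by inclusion. The next lemma says that, for a submodular function, inclusion–exclusion over the violated inequalities may be restricted to chains. In topological terms, the violated sets form a conically contractible poset in the sense of Quillen [20] as soon as there is one of them. We give a direct proof.

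**Lemma 3.1** *If $f:2^W\to\mathbb R$ is submodular, then*

$$[\,f(Y)\ge0\text{ for all }Y\subseteq W\,]=\sum_{\text{chains }\mathcal C}(-1)^{|\mathcal C|}\,[\,f(Y)<0\text{ for all }Y\in\mathcal C\,].\tag{3.1}$$

**Proof:** Let $\mathcal N=\{Y\mid f(Y)<0\}$. If $\mathcal N$ is empty, only the empty chain contributes and both sides are $1$. Otherwise let $Y^*\in\mathcal N$ minimize $f$. For $Y\in\mathcal N$ we have

$$f(Y\cap Y^*)\le f(Y)+f(Y^*)-f(Y\cup Y^*)\le f(Y)<0,$$

so $Y\cap Y^*\in\mathcal N$.

For $Y\in\mathcal N$, let $\mu(Y)$ be the sum of $(-1)^{|\mathcal C|}$ over the chains $\mathcal C\subseteq\mathcal N$ whose largest member is $Y$. Removing that member leaves either the empty chain or a chain whose largest member is a proper subset of $Y$. Therefore

$$\sum_{Y'\in\mathcal N,\ Y'\subseteq Y}\mu(Y')=-1\qquad(Y\in\mathcal N).\tag{3.2}$$

We claim that $\mu(Y)=0$ whenever $Y\not\subseteq Y^*$. Subtracting (3.2) for $Y\cap Y^*$ from (3.2) for $Y$ gives

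$$\sum_{Y'\in\mathcal N,\ Y'\subseteq Y,\ Y'\not\subseteq Y^*}\mu(Y')=0.$$

By induction on $|Y|$, all terms other than $\mu(Y)$ vanish, and the claim follows.

The right side of (3.1) is $1+\sum_{Y\in\mathcal N}\mu(Y)$. By the claim and (3.2) for $Y^*$, it equals $0$. □

### 3.2. Counting method for $(SUB)$

Each term of (3.1) involves at most $q+1$ inequalities. We convert these into equations by truncating binary expansions, an idea of Nederlof-van Leeuwen-van der Zwaan [17]. Since we are counting, the resulting cases have to be disjoint.

**Lemma 3.2** *Let $y_1,\dots,y_4$ be integers with $|y_j|<2^L$, and put $\sigma_i=\sum_{j=1}^4\lfloor y_j/2^i\rfloor$ for $0\le i\le L$. Consider the $8L+4$ conditions*

$$\sigma_0=a\quad(-4\le a\le-1),$$

$$(\sigma_i,\sigma_{i+1})=(a,b)\quad(0\le i<L,\ \ -8\le a\le-5,\ \ -4\le b\le-3),$$

*with $a,b$ integers. Exactly one of them holds if $y_1+\dots+y_4<0$, and none holds otherwise.*

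**Proof:** We have $\sigma_L\ge-4$ and $2\sigma_{i+1}\le\sigma_i\le2\sigma_{i+1}+4$. In particular $\sigma_{i+1}\le-5$ implies $\sigma_i\le-5$. So the indices $i$ with $\sigma_i\le-5$ form an initial segment of $\{0,\dots,L-1\}$.

If this segment is empty, no condition of the second kind holds. One of the first kind then holds exactly when $\sigma_0<0$.

If it is not empty, then $\sigma_0\le-5$ and no condition of the first kind holds. One of the second kind can hold only for the last index $i$ of the segment. For this index $-8\le2\sigma_{i+1}\le\sigma_i\le-5$, so exactly one holds. □

**Theorem 3.3** *Problem $(SUB)$ can be solved in*

$$K^2\cdot q!\,(16L+8)^{q+1}\cdot(q+L+\log K)^{O(1)}$$

*steps, an oracle call counting as one step, and in $K(q+L+\log K)^{O(1)}$ space.*

**Proof:** Apply (3.1) to the submodular function $f_1+\dots+f_4$ and sum over all quadruples. The answer is $\sum_{\mathcal C}(-1)^{|\mathcal C|}n_{\mathcal C}$, where $n_{\mathcal C}$ counts the quadruples whose sum is negative on every member of $\mathcal C$. Every chain lies in one of the $q!$ maximal chains, so there are at most $q!\,2^{q+1}$ chains. A depth-first search that appends larger sets lists each once, in polynomial space.

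Fix $\mathcal C$. For each $Y\in\mathcal C$ choose one of the conditions of Lemma 3.2 for the numbers $y_j=f_j(Y)$. There are at most $(8L+4)^{q+1}$ such choices, and $n_{\mathcal C}$ is the sum over them of the number of quadruples that meet the chosen conditions. For a fixed choice, these conditions form a vector equation

$$\boldsymbol p_1+\boldsymbol p_2+\boldsymbol p_3+\boldsymbol p_4=\boldsymbol a$$

with at most $2(q+1)$ integer coordinates. Here $\boldsymbol a$ is fixed, and $\boldsymbol p_j$ consists of truncated values of $f_j$ alone.

We count its solutions as in Schroeppel-Shamir [21], using the lexicographic order, which is invariant under translation. Sort the vectors $\boldsymbol p_2$. For each $\boldsymbol p_1$ keep a pointer into this sorted list, and store the current sums in a heap. This generates all sums $\boldsymbol p_1+\boldsymbol p_2$ in nondecreasing order, with multiplicities. Generate the vectors $\boldsymbol a-\boldsymbol p_3-\boldsymbol p_4$ in the same way. Merge the two streams, and for each common vector add the product of its two multiplicities to the count. This takes $O(K^2\log(2K))$ vector operations and stores $O(K)$ vectors.

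The choices are processed one at a time, so the space is reused. □

## 4. Meet-in-the-Middle Method for $(mmF)$

### 4.1. Decomposition along a splitting

Suppose that Lemma 2.4 has been applied. Fix a splitting with $|Z|=w$, and let $W=Z\cup\{s,t\}$. For $j=2,3,4$ let $E_j$ be the set of arcs with an end in $I_j$. Let $E_1$ consist of all other arcs, including $h_0$. These four sets partition the arcs, and each arc of $E_j$ has both ends in $W\cup I_j$.

Let $k\in[-\Gamma,\Gamma]$ be an integer. For a cut $S$, write $R=S\cap W$ and $S_j=S\cap I_j$. The bounds on the arcs of $E_j$ depend only on $k$, $R$ and $S_j$. We can therefore define

$$f^{\,j}_{k,R,S_j}(Y)=\min_{U_j\subseteq I_j}\ \sum_{h\in E_j}F_h(Y\cup U_j)\qquad(Y\subseteq W).\tag{4.1}$$

**Lemma 4.1** *Each function (4.1) is submodular, takes integer values of absolute value at most $2\Gamma$, and can be evaluated in polynomial time. Moreover,*

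$$\varphi(S)\le k\iff\sum_{j=1}^4f^{\,j}_{k,R,S_j}(Y)\ge0\ \text{ for all }Y\subseteq W.$$

**Proof:** For $h=(a,b)$, (2.1) can be rewritten as

$$F_h(U)=(u_h-\ell_h)[a\notin U,\ b\in U]+\ell_h\big([b\in U]-[a\in U]\big).$$

Since $u_h\ge\ell_h$, the sum in (4.1) is a directed cut function with nonnegative weights plus a modular function. It is thus submodular, and its minimum over $U_j$ is found by one minimum cut computation.

If $U_j$ and $U_j'$ attain the minima for $Y$ and $Y'$, then $U_j\cap U_j'$ and $U_j\cup U_j'$ are candidates for $Y\cap Y'$ and $Y\cup Y'$. This shows that (4.1) is submodular. The arcs of $E$ contribute at most $\Gamma$ to its absolute value, and so does $h_0$.

Once $U\cap W=Y$ is fixed, the four sets $U\cap I_j$ can be chosen independently. Hence

$$\min\{\,F_{S,k}(U)\mid U\cap W=Y\,\}=\sum_{j=1}^4f^{\,j}_{k,R,S_j}(Y),$$

and Lemma 2.3 (i) completes the proof. □

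### 4.2. The algorithm

For disjoint sets $S^0\ni s$ and $T^0\ni t$, let $\nu(k,S^0,T^0)$ be the number of cuts $S$ with $S^0\subseteq S\subseteq V\setminus T^0$ and $\varphi(S)\le k$.

/\*\* COUNT$(k,S^0,T^0)$ procedure \*\*/

⟨1⟩ (lists) For each $R$ with $S^0\cap W\subseteq R\subseteq W\setminus T^0$, form an instance of $(SUB)$. Its $j$th list has one entry $f^{\,j}_{k,R,S_j}$ for each $S_j$ with $S^0\cap I_j\subseteq S_j\subseteq I_j\setminus T^0$.

⟨2⟩ (counting) Solve these instances one after another by Theorem 3.3, and return the sum of the answers.

By Lemma 4.1, the procedure returns $\nu(k,S^0,T^0)$.

/\*\* Meet-in-the-middle method for $(mmF)$ \*\*/

⟨0⟩ (initialization) Apply Lemma 2.4. Examine the sets $Z\subseteq I$ in order of size until one extends to a splitting. Set $S^0:=\{s\}$ and $T^0:=\{t\}$.

⟨1⟩ (bisection) Using COUNT, find the least integer $k\in[-\Gamma,\Gamma]$ with $\nu(k,S^0,T^0)>0$.

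⟨2⟩ (fixing the cut) For each $v\in I$ in turn, add $v$ to $S^0$ if $\nu(k,S^0\cup\{v\},T^0)>0$, and add it to $T^0$ otherwise.

⟨3⟩ (recovering the flow) Return to the original network, and compute a maximal flow from the cut $S^0$ by Lemma 2.1.

**Theorem 4.2** *Under Assumption 1.3, the meet-in-the-middle method returns an optimal solution of $(mmF)$. It is deterministic and uses $O^*(2^{m/2}m^{O(w)})$ time and $O^*(2^{m/4})$ space. The number $w$ and a splitting need not be given.*

**Proof:** (correctness) After Step 0 the capacities are integers, so every finite $\varphi(S)$ is an integer in $[-\Gamma,\Gamma]$ by Lemma 2.3 (ii). Some $\varphi(S)$ is finite by Lemma 2.1, because a maximizer of $\boldsymbol{ex}$ over $X$ is a maximal flow. Hence Step 1 finds $k=\min_S\varphi(S)$.

Step 2 maintains $\nu(k,S^0,T^0)>0$ and ends with $S^0\cup T^0=V$. So the final $S^0$ minimizes $\varphi$. By Lemma 2.4 it does so for the original capacities too, and Step 3 returns an optimal solution.

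(complexity) A set $Z$ extends to a splitting exactly when the connected components on $I\setminus Z$, with directions ignored, can be distributed among four classes of at most $\lceil m/4\rceil$ nodes. Dynamic programming over the four class sizes decides this, and finds a distribution, in polynomial time. Step 0 examines at most $(m+1)^w$ sets.

Since $\Gamma$ has $m^{O(1)}$ bits, Steps 1 and 2 call COUNT $m^{O(1)}$ times. Each call solves at most $2^w$ instances of $(SUB)$, with

$$q=w+2,\qquad K=2^{\lceil m/4\rceil},\qquad L=m^{O(1)}.$$

A list entry is stored as the set $S_j$ and evaluated in polynomial time by Lemma 4.1. As $q\le m+2$, we have $2^w\,q!\,(16L+8)^{q+1}=m^{O(w+1)}$. Theorem 3.3 now gives both bounds. □

The *inner graph* of the network is the undirected graph induced on $I$. The arcs at $s$ and $t$ play no role in it.

**Corollary 4.3** *The method uses $O^*(2^{m/4})$ space, and its running time is*

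*(i) $O^*(2^{m/2+O(\sqrt m\log m)})$ if the inner graph is planar or excludes a fixed minor;*

*(ii) $O^*(2^{m/2+O((\tau+1)\log^2m)})$ if the inner graph has treewidth $\tau$.*

**Proof:** Every subgraph with $p$ nodes has a set of at most $\eta(p)$ nodes whose removal leaves components of at most $2p/3$ nodes. In case (i) we can take $\eta(p)=O(\sqrt p)$ by Lipton-Tarjan [12] and Alon-Seymour-Thomas [1]. In case (ii) we can take $\eta(p)=\tau+1$; see Bodlaender [2].

We follow the standard pathwidth argument. Order $I$ by listing such a separator first and then the components one after another, each ordered recursively. Consider a gap between two consecutive positions. A node before the gap with a neighbor after it belongs to the separator of a piece of the recursion that straddles the gap. These pieces are nested, and their sizes decrease geometrically. So there are $O(\sqrt m)$ such nodes in case (i), and $O((\tau+1)\log m)$ in case (ii).

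Divide the order into four intervals of at most $\lceil m/4\rceil$ nodes, and put into $Z$ every node with a neighbor in a later interval. This gives a splitting. Only three gaps are involved, so $w$ obeys the same bounds, and Theorem 4.2 applies. □

### 4.3. Comparison with Subset Sum

An instance of Subset Sum consists of positive integers $a_1,\dots,a_N$ with sum $\alpha$, and an integer $\beta$ with $0<\beta<\alpha$. It asks for a set $J$ of indices such that $a(J)=\sum_{i\in J}a_i$ equals $\beta$.

**Theorem 4.4** *From such an instance one can construct in polynomial time an acyclic network with positive integer capacities, $m=N+1$, $n=3N+1$ and $w\le1$, whose inner graph is a star, such that the optimal value of $(mmF)$ is $\alpha+\beta$ if and only if the instance is solvable. Hence, for any fixed $\theta>0$, an $O^*(2^{\theta m})$ algorithm for these networks solves Subset Sum in $O^*(2^{\theta N})$ time.*

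**Proof:** Take inner nodes $v_1,\dots,v_N$ and $z$. The arcs $(s,v_i)$, $(v_i,t)$ and $(v_i,z)$ have capacities $2a_i$, $a_i$ and $2a_i$, respectively. The arc $(z,t)$ has capacity $2\beta$. The set $Z=\{z\}$ extends to a splitting.

Let $\boldsymbol x$ be maximal, and let $J$ be the set of $i$ for which $(s,v_i)$ is saturated. For $i\notin J$, the arc $(v_i,t)$ must be saturated.

Suppose that $(z,t)$ is unsaturated. For $i\notin J$, the arc $(v_i,z)$ would then be saturated as well, which requires an inflow of $3a_i$ at $v_i$. So $J$ contains every index, and $\boldsymbol{dx}=2\alpha>\alpha+\beta$.

Suppose that $(z,t)$ is saturated. Measuring the value at $s$ and at $t$ gives

$$\boldsymbol{dx}\ge\alpha+a(J)\qquad\text{and}\qquad\boldsymbol{dx}\ge2\beta+\alpha-a(J).$$

Hence $\boldsymbol{dx}\ge\alpha+\beta+|a(J)-\beta|$. In both cases the value is at least $\alpha+\beta$, and equality forces $a(J)=\beta$.

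Conversely, let $a(J)=\beta$. Send $2a_i$ units along $s,v_i,z,t$ for $i\in J$, and $a_i$ units along $s,v_i,t$ for $i\notin J$. This flow has value $\alpha+\beta$ and saturates an arc of every $s$-$t$-path. The network is acyclic, so the flow is maximal. □

## 5. Further Works

We have not obtained a bound $O^*((2-\varepsilon)^m)$ for all networks. The overhead $m^{O(w)}$ prevents the method from gaining anything when every splitting is large.

Nor do we claim that the exponent $1/2$ is optimal for small $w$. The algorithms of [10, 11, 19] deal with sums of individual items, while a list entry in (4.1) depends nonlinearly on the set $S_j$. It would be interesting to know whether their techniques extend to this setting.

Our results are worst-case bounds, and we have not compared the methods computationally with the mixed integer formulation of [13].

## Appendix

### Proof of Theorem 2.2

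**Proof:** (reduction) Delete every arc that carries zero flow throughout $X$; linear programming identifies these arcs. As long as some inner node has exactly one entering and one leaving arc, replace the node and the two arcs by a single arc with the smaller capacity, and delete this arc if it is a loop. Finally delete isolated inner nodes.

The original polytope is order-isomorphic to the product of the new one with an interval for each deleted loop, and the loops do not affect the flow value. So optimal solutions lift to the original network, and none of $m$, $n$ and $\dim X$ has increased.

From now on we work in the reduced network. Every arc is positive in some feasible flow. Every inner node has an entering arc, a leaving arc, and degree at least three, so $3m\le2n$. Averaging feasible flows and halving gives a flow with $\boldsymbol0<\boldsymbol x<\boldsymbol c$. Hence

$$\dim X=n-\operatorname{rank}A\ge n-m\ge n/3.$$

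By Lemma 2.1, it suffices to list at most $3^{n/3}$ distinct cuts, one of which minimizes $\varphi$. Their number is automatically at most $2^m$.

(admissible cuts) Call an inner node a *fork* if exactly one arc enters it, and a *join* if exactly one arc leaves it. No node is both. An arc is *binding* if it enters a fork or leaves a join. A cut $S$ is *admissible* if $\delta^-(S)$ contains no binding arc.

Suppose that a binding arc $(u,v)$ enters $S$. If $v$ is a fork, remove $v$ from $S$. Otherwise $u$ is a join, and we add $u$ to $S$. Neither move adds an arc to $\delta^+(S)$, so $\varphi(S)$ does not increase. Forks only leave $S$ and joins only enter it, so the process stops. Thus some admissible cut minimizes $\varphi$.

Admissibility is a system of implications $v\in S\Rightarrow u\in S$. A reachability test decides whether a partial choice can be completed, so backtracking lists the admissible cuts with polynomial delay and in polynomial space. It remains to count them.

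(groups) A *pair* is a join $u$ and a fork $v$ linked by an arc $(u,v)$. Distinct pairs are disjoint. A *core* is a pair, the node $s$, the node $t$, or an inner node that is neither a fork nor a join.

The *parent* of an unpaired fork is the tail of its entering arc, and is not a join. There is no directed cycle of forks. Indeed, no arc would enter the node set of such a cycle while some arc would leave it, and that arc could carry no flow. Hence the unpaired forks form out-trees hanging from the cores. Symmetrically, the unpaired joins form in-trees leading into the cores.

A core together with its trees is a *group*. The groups partition $V$, and each binding arc lies within a group. The number of admissible cuts is therefore the product of the numbers of admissible choices in the groups.

Let $\rho=3^{1/3}$, so that $\rho\ge4/3$ and $\rho^2\ge2$. Define the *weight* of a group as half the sum of the degrees of its nodes. The weights add up to $n$, so it is enough to show that a group of weight $\omega$ has at most $\rho^\omega$ choices.

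(trees) For a node $v$ that is not a join, let $P(v)$ be the number of admissible choices on the forks descending from $v$, given $v\in S$. If $v\notin S$, all these forks lie outside $S$. Let $\Omega(v)$ be half the out-degree of $v$ plus half the sum of the degrees of these forks. With $v'$ ranging over the forks whose parent is $v$,

$$P(v)=\prod_{v'}(1+P(v')),\qquad\Omega(v)\ge\sum_{v'}(1+\Omega(v')).$$

We claim that

$$P(v)\le\rho^{\Omega(v)},\qquad\text{and}\qquad1+P(v)\le\rho^{1+\Omega(v)}\ \text{ if }v\text{ has out-degree at least }2.\tag{A.1}$$

We use induction from the leaves. The first inequality follows from the second one for the forks $v'$. For the second, note that $\Omega(v)\ge1$, and distinguish three cases.

- If $P(v)=1$, use $2\le\rho^2$.
- If $P(v)=2$, then $v$ is the parent of a fork, so $\Omega(v)\ge2$. Use $3=\rho^3$.
- If $P(v)\ge3$, then $1+P(v)\le\frac43P(v)\le\rho^{1+\Omega(v)}$.

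For a node $u$ that is not a fork, define $Q(u)$ and $\Omega'(u)$ symmetrically, using the joins leading into $u$, the condition $u\notin S$, and the in-degree of $u$. The analogue of (A.1) holds for them.

(cores) The group of $s$ has $P(s)$ choices and weight at least $\Omega(s)$. The group of $t$ has $Q(t)$ choices and weight at least $\Omega'(t)$. Both satisfy the required bound.

Any other core is a pair $(u,v)$ or a single node $u=v$. In either case $u$ has in-degree at least two and $v$ has out-degree at least two. Write $P=P(v)$, $Q=Q(u)$ and $\lambda=\Omega(v)+\Omega'(u)$. Then

$$P+Q\le\rho^\lambda.\tag{A.2}$$

If $Q=1$, this follows from the second inequality of (A.1) and $\Omega'(u)\ge1$. The case $P=1$ is symmetric. Otherwise $P+Q\le PQ\le\rho^\lambda$.

The group of a single node has weight $\lambda$ and $P+Q$ choices, so (A.2) is the required bound.

The group of a pair has weight $\lambda+1$ and $P+Q+1$ choices, the additional one being $u\in S$, $v\notin S$. If $P=Q=1$, this number is $3\le\rho^{\lambda+1}$, since $\lambda\ge2$. Otherwise $P+Q\ge3$, and $P+Q+1\le\frac43(P+Q)\le\rho^{\lambda+1}$ by (A.2). Hence there are at most $\rho^n=3^{n/3}$ admissible cuts. □
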